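# CONDITIONAL LOWER BOUNDS FOR THE REVERSE SHORTEST PATH PROBLEM ON TREES WITH FEW DISTINCT LENGTHS AND PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the reverse shortest path problem under the weighted sum-type Hamming distance, arcs of an $n$-node out-tree are shortened, each at a fixed penalty, until every destination is within a prescribed distance of the root. Tayyebi and Aman gave polynomial algorithms for uniform lengths, and for uniform lengths with uniform penalties. We ask how far these two cases extend when "uniform" is relaxed to "at most $q$ values" for a fixed $q$. Assuming the Strong Exponential Time Hypothesis (SETH), we determine the exponent of the running time up to an additive constant. The first case has $q$ distinct lengths or $q$ distinct penalties. It is solvable in $O(n^{q+1})$ time, and for $q\ge3$ SETH excludes $O(n^{q-1-\varepsilon})$ time even on chains. The same reduction removes the $\log q$ loss from the lower bounds of Heeger and Hermelin for the weighted number of tardy jobs. The second case has $q$ distinct length–penalty pairs, and here the exponent is halved. We give an $O(n^{\lceil q/2\rceil}\log^2n)$ algorithm, and for $q\ge5$ SETH excludes $O(n^{\lceil q/2\rceil-1-\varepsilon})$ time. With $q$ as a parameter, this case is W[2]-hard on trees, although it is known to be fixed-parameter tractable on chains.

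**Keywords:** Reverse problems, Shortest path problem, Hamming distance, Fine-grained complexity, Tardy jobs.

**MSC:** 90C27, 90C35, 68Q17.

## 1. INTRODUCTION

Let $T(V,A)$ be an out-tree with $n$ nodes, rooted at an origin $s$, and let $P_v$ be the path from $s$ to node $v$. Each arc $e$ has a length $c_e$ and a penalty $w_e$, and each destination $v$ has a prescribed distance $d_v$. All of these are nonnegative integers, and we put $d_v=\infty$ at the other nodes. The reverse shortest path (RSP) problem under the weighted sum-type Hamming distance is

$$
\begin{aligned}
\min\quad & \sum_{e\in A}w_eH(c_e,\hat c_e)\\
s.t.\quad & \sum_{e\in P_v}\hat c_e\le d_v\quad \forall v\in V,\\
&0\le \hat c_e\le c_e\quad \forall e\in A,
\end{aligned}\tag{1}
$$

where $H(c_e,\hat c_e)$ is $1$ if $\hat c_e\ne c_e$ and $0$ otherwise. We call the pair $(c_e,w_e)$ the *type* of $e$, and we call $T$ a *chain* if it is a single directed path.

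Zhang, Zhang and Qi [16] proved that the problem is NP-hard even on chains. Algorithms for unit penalties appear in [14, 15]. Tayyebi and Aman [12] reduced the case of uniform lengths to a minimum cost flow problem. They also solved the case of a single arc type in $O(nk)$ time, where $k$ is the number of destinations. A packing version with uniform lengths and arbitrary origins is studied in [4].

The closest lower bounds come from scheduling. On a chain, problem (1) is the problem $1\|\sum w_jU_j$ of minimizing the weighted number of tardy jobs. Hermelin et al. [6] solved it in $O(n^{q+1}\log n)$ time when there are $q$ distinct processing times or $q$ distinct weights. They also proved it fixed-parameter tractable in these two numbers taken together. Heeger and Hermelin [5] proved W[1]-hardness in either number alone, and excluded time $n^{o(q/\log q)}$ under the Exponential Time Hypothesis (ETH). This leaves room for running times such as $n^{O(q/\log q)}$ or $n^{q/2+O(1)}$. We know of no earlier hardness result in terms of the number of types.

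In this article, we bound the cost of extending the two uniform cases of [12]. Table 1 lists the results. Its first two upper bounds are routine dynamic programming. Our contributions are the three lower bounds and the algorithm in the last row.

Table 1: Complexity of problem (1) for fixed $q$ and any $\varepsilon>0$

| Restriction | Time on trees | Time excluded under SETH |
|---|---|---|
| at most $q$ lengths | $O(n^{q+1})$ | $O(n^{q-1-\varepsilon})$ for $q\ge3$, even on chains |
| at most $q$ penalties | $O(n^{q+1})$ | $O(n^{q-1-\varepsilon})$ for $q\ge3$, even on chains |
| at most $q$ types | $O(n^{\lceil q/2\rceil}\log^2n)$ | $O(n^{\lceil q/2\rceil-1-\varepsilon})$ for $q\ge5$ |

ETH states that, for some $\delta>0$, 3-SAT with $\nu$ variables has no $O(2^{\delta\nu})$ algorithm. SETH states that, for every $\delta>0$, there is an $\ell$ such that $\ell$-SAT has no $O(2^{(1-\delta)\nu})$ algorithm [8, 9]. Our upper bounds count arithmetic operations and comparisons. The numbers in our hard instances are at most $n^{O(q)}$, so for fixed $q$ they have $O(\log n)$ bits.

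Section 2 treats few lengths or few penalties. Section 3 treats few arc types. Section 4 states the gaps that remain.

## 2. REVERSE SHORTEST PATH PROBLEM WITH FEW LENGTHS OR FEW PENALTIES

As in Lemma 2.1 of [12], a modified arc may as well receive length zero. A solution is therefore a partition of $A$ into *zeroed* arcs and *kept* arcs. For $K\subseteq A$ we write $c(K)=\sum_{e\in K}c_e$, and similarly for other arc data. A kept set $K$ is feasible if $c(K\cap P_v)\le d_v$ for all $v$, and the aim is to maximize $w(K)$.

Let $T_v$ be the subtree rooted at $v$. Let $f_v(x)$ be the least penalty of a feasible solution inside $T_v$ when the modified distance from $s$ to $v$ is the integer $x$. Then $f_v(x)=\infty$ for $x>d_v$, and otherwise

$$
f_v(x)=\sum_{e=(v,v')\in A}\min\{f_{v'}(x+c_e),\ w_e+f_{v'}(x)\}.\tag{2}
$$

In Section 3 some arcs will be *frozen*, meaning that they must be kept. For a frozen arc, the second entry of the minimum is omitted.

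**Lemma 2.1.** *Let $p$ be fixed. If the unfrozen arcs have at most $p$ distinct penalties, then each $f_v$ is a step function with $O(n^p)$ steps, and all these functions can be listed in $O(n^{p+1})$ time. Problem (1) with at most $p$ distinct lengths is also solvable in $O(n^{p+1})$ time.*

*Proof.* Every function formed while evaluating (2), including the partial sums, is nondecreasing in $x$. Each of its finite values is the penalty of a set of unfrozen arcs, so it has at most $n^p$ finite values. Shifts, minima and sums of sorted step lists take linear time, and $O(n)$ such operations are needed.

With $p$ lengths, $f_v$ is needed only at the lengths of subsets of $P_v$. We index these by the number of arcs of each length, which gives at most $n^p$ entries per node. □

This is the tree version of the dynamic programs in [6, 10]. We now show that its exponent can be lowered by at most 2, even on chains. The Subset Sum problem asks whether some of the positive integers $z_1,\dots,z_m$ add up to a target $t$.

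**Theorem 2.2** (Abboud, Bringmann, Hermelin and Shabtay [1]). *Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in $O(t^{1-\varepsilon}2^{\delta m})$ time.*

Our plan is to write each $z_i$ with $q-1$ digits and to represent every digit in unary by arcs. The difficulty is to force a solution to keep all the arcs representing $z_i$ or none of them. We do so by carrying a single unit of slack along the chain.

Let $q\ge3$, and let $B$ be the least positive integer with $B^{q-1}\ge t+2$. Delete all numbers larger than $t$ and then append the number $B^{q-1}-1$. This does not change the answer, and it only serves to ensure $n\ge B$ below. Let $m$ again denote the number of integers, and write

$$
z_i=\sum_{l=1}^{q-1}z_{il}B^{l-1},\qquad 0\le z_{il}<B.
$$

We first build a chain whose arcs have a *size* $u_e$ and a *value* $b_e$. Lengths and penalties are assigned later. There are $q$ classes of arcs:

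- class $0$ has size $6$ and value $0$;
- class $1$ has size $3$ and value $3$;
- class $l$, for $2\le l\le q-1$, has size $2$ and value $2B^{l-1}$.

The chain consists of $m$ consecutive blocks. Block $i$ consists of the following *stages*, in this order, and each stage has an *increment*.

- The opening stage has an arc of class 1 followed by an arc of class 2. Its increment is 3.
- For each $l=1,\dots,q-1$, there are $z_{il}$ *rounds* of kind $l$. Such a round has an arc of class 0 followed by arcs of class $l$ of total size 6. Its increment is 6.
- The closing stage has an arc of class 1 followed by an arc of class 2. Its increment is 2.

The first arc of a round or of a closing stage is its *lead*. The last node $v$ of a stage receives a bound $\kappa_v$, equal to the sum of the increments up to and including that stage. If $e=(v,v')$ is a lead, then $v'$ receives the bound $\kappa_{v'}=\kappa_v+u_e-1$. Let $U$ be the bound at the last node of the chain.

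For $K\subseteq A$, the *slack* at a node $v$ with a bound is $\kappa_v-u(K\cap P_v)$. We call $K$ *admissible* if no slack is negative. Define

$$
\Phi(K)=(\text{sum of the slacks at the ends of all stages})-(\text{number of leads in }K).
$$

This function is affine in the incidence vector of $K$:

$$
\Phi(K)=\Phi_0-g(K).\tag{3}
$$

Here $\Phi_0$ is the sum of the bounds at the stage ends. The nonnegative integer $g_e$ is $u_e$ times the number of stage ends $v$ with $e\in P_v$, plus 1 if $e$ is a lead.

For $I\subseteq\{1,\dots,m\}$, define $K_I$ as follows. In a block $i\in I$, it contains the class 1 arc of the opening stage and all non-lead arcs of the other stages. In a block $i\notin I$, it contains the class 2 arc of the opening stage and all leads. The non-lead arcs of a round of kind $l$ have total value $6B^{l-1}$, so

$$
u(K_I)=U,\qquad b(K_I)=m(3+2B)+6\sum_{i\in I}z_i.\tag{4}
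$$

**Lemma 2.3.** *Every admissible set $K$ has $\Phi(K)\ge0$. The admissible sets with $\Phi(K)=0$ are exactly the sets $K_I$.*

*Proof.* Each stage end is either the end of a block or the start of a stage with a lead. Hence $\Phi(K)$ is a sum of two kinds of terms. Each block contributes the slack at its end. Each stage with a lead contributes the slack $\sigma$ at its start, minus 1 if the lead is in $K$. The bound at the head of the lead allows the lead to be in $K$ only if $\sigma\ge1$. All terms are therefore nonnegative.

For $K_I$, the slack is 0 at the end of every block. At the other stage ends of block $i$, it is 0 if $i\in I$ and 1 otherwise. Thus $K_I$ is admissible and all its terms vanish.

Conversely, let $K$ be admissible with $\Phi(K)=0$. Then every block starts and ends with slack 0. Every stage with a lead starts with a slack $\sigma\in\{0,1\}$, and its lead is in $K$ exactly when $\sigma=1$.

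Consider one block. If its opening stage ends with slack $\sigma$, then $K$ has size $3-\sigma$ in that stage. So $K$ contains only its class 1 arc if $\sigma=0$, and only its class 2 arc if $\sigma=1$.

Suppose that a round starts with slack $\sigma$ and that $K$ contains $j$ of its non-lead arcs, each of size $u\in\{2,3\}$. The round ends with slack

$$
\sigma'=\sigma+6-6\sigma-ju.
$$

The next stage has a lead, so $\sigma'\in\{0,1\}$. Since $u$ divides $\sigma'-\sigma$, we obtain $\sigma'=\sigma$ and $ju=6(1-\sigma)$.

Finally, if $K$ contains $j\in\{0,1\}$ non-lead arcs of the closing stage, then $0=\sigma+2-3\sigma-2j$, so $j=1-\sigma$. Hence $K=K_I$, where $I$ is the set of blocks with $\sigma=0$. □

**Example 2.4.** *Let $q=3$, $B=2$ and $z_1=3$. The stages of the first block have the sizes $(3,2)$, $(6,3,3)$, $(6,2,2,2)$, $(3,2)$. The bounds at their ends are $3,9,15,17$, and the bounds after the leads are $8,14,17$. The two selections allowed by Lemma 2.3 are $(3),(3,3),(2,2,2),(2)$ and $(2),(6),(6),(3)$. Their values are $25$ and $7$, which differ by $6z_1$.*

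We now turn the chain into two instances of problem (1). Put

$$
b^*=m(3+2B)+6t,\qquad L=1+\max\{b(A),b^*\},\qquad M=L\,(g(A)+1).
$$

The destinations are the nodes with a bound, and the data are given in Table 2. The number $Lu_e+b_e$ depends only on the class of $e$. Hence the first instance has at most $q$ lengths, and the second has at most $q$ penalties. All data are nonnegative, because $\Phi_0=g(K_\emptyset)\le g(A)$.

Table 2: The two chain instances

| | Few lengths | Few penalties |
|---|---|---|
| $c_e$ | $Lu_e+b_e$ | $Mu_e-Lg_e+b_e$ |
| $w_e$ | $Lg_e+b_e$ | $Lu_e+b_e$ |
| $d_v$ at the last node | $LU+b^*$ | $MU-L\Phi_0+b^*$ |
| $d_v$ at other destinations | $L\kappa_v+L-1$ | $M\kappa_v+L-1$ |
| Threshold $W$ | $L\Phi_0+b^*$ | $LU+b^*$ |

**Lemma 2.5.** *Each of the two instances has a feasible kept set $K$ with $w(K)\ge W$ if and only if $\sum_{i\in I}z_i=t$ for some $I$.*

*Proof.* Every arc set $X$ satisfies $0\le b(X)\le L-1$ and $0\le Lg(X)\le M-L$. In both instances, the constraint at a destination $v$ other than the last is therefore equivalent to $u(K\cap P_v)\le\kappa_v$. The constraint at the last node implies $u(K)\le U$. In particular, feasible sets are admissible.

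If $\sum_{i\in I}z_i=t$, then $u(K_I)=U$, $g(K_I)=\Phi_0$ and $b(K_I)=b^*$. So $K_I$ is feasible with $w(K_I)=W$ in both instances.

Conversely, let $K$ be feasible with $w(K)\ge W$. By (3) and Lemma 2.3, $g(K)\le\Phi_0$.

In the first instance, $w(K)\ge W$ forces $g(K)=\Phi_0$ and $b(K)\ge b^*$. Hence $K=K_I$ for some $I$, and $u(K)=U$. The last constraint then gives $b(K)\le b^*$.

In the second instance, $w(K)\ge W$ forces $u(K)=U$ and $b(K)\ge b^*$. The last constraint then reads $L\Phi(K)+b(K)\le b^*$. Hence $\Phi(K)=0$, and again $K=K_I$ for some $I$.

In both cases $b(K_I)=b^*$, and (4) gives $\sum_{i\in I}z_i=t$. □

**Theorem 2.6.** *Consider problem (1) on chains with at most $q$ distinct lengths, or on chains with at most $q$ distinct penalties. The following hold in each case.*

*(a) Under SETH, there is no $O(n^{q-1-\varepsilon})$ algorithm for any fixed $q\ge3$ and $\varepsilon>0$.*

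*(b) Under ETH, there is no $F(q)\,n^{o(q)}$ algorithm for any function $F$.*

*Proof.* A block has at most $2+(q-1)(B-1)$ stages, and a stage has at most four arcs. Thus $n=O(qm\,t^{1/(q-1)})$. Since $n\ge B$, all numbers are at most $n^{O(q)}$. For fixed $q$, the instance is built in $n\,(m+\log t)^{O(1)}$ time.

For (a), we may assume $\varepsilon\le1$. By Lemma 2.5, the supposed algorithm solves Subset Sum in time $t^{1-\varepsilon/(q-1)}(m+\log t)^{O(1)}$. This contradicts Theorem 2.2.

For (b), take a 3-SAT formula with $\nu$ variables and $\mu$ clauses. The textbook reduction produces a Subset Sum instance with $2(\nu+\mu)$ numbers and $t<10^{\nu+\mu}$. Given any $\delta>0$, the supposed algorithm with a sufficiently large fixed $q$ decides the formula in $O(2^{\delta(\nu+\mu)})$ time. By the sparsification lemma [9], this contradicts ETH. □

**Corollary 2.7.** *Statements (a) and (b) of Theorem 2.6 hold for $1\|\sum w_jU_j$ with $n$ jobs and at most $q$ distinct processing times. They also hold with at most $q$ distinct weights.*

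*Proof.* Replace each $d_v$ by the least prescribed distance at $v$ or a later node. This preserves the feasible sets and makes the prescribed distances nondecreasing. Regard the arc $e$ entering $v$ as a job with processing time $c_e$, weight $w_e$ and due date $d_v$. A set of jobs can be completed on time exactly when it is on time in due-date order. This happens exactly when it is a feasible kept set. □

Part (b) replaces the bound $n^{o(q/\log q)}$ of [5] by $n^{o(q)}$ for both parameters. Part (a) shows that, under SETH, the exponent in the algorithms of [6] is optimal up to an additive 2.

## 3. REVERSE SHORTEST PATH PROBLEM ON TREES WITH FEW ARC TYPES

In this section, the arcs have at most $q$ types, so that $q=1$ is the case of uniform penalties and uniform lengths. Lemma 2.1 gives time $O(n^{q+1})$. We first halve this exponent, and then prove a lower bound that differs from the new exponent by 1.

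Let $\tau(e)\in\{1,\dots,q\}$ be the type of $e$. For a set $S$ of types, let $f_v^S$ be the function $f_v$ obtained when all arcs with types in $S$ are frozen. The optimal value of problem (1) is $f_s^\emptyset(0)$. The next lemma applies the exchange argument of [12, Lemma 3.1] to each type separately.

**Lemma 3.1.** *For $x\le d_v$,*

$$
f_v^S(x)=\sum_{\substack{e=(v,v')\\ \tau(e)\in S}}f_{v'}^S(x+c_e)+\sum_{\substack{e=(v,v')\\ \tau(e)\notin S}}\min\left\{f_{v'}^{S\cup\{\tau(e)\}}(x+c_e),\ w_e+f_{v'}^S(x)\right\}.\tag{5}
$$

*Proof.* Equation (5) differs from (2) only by freezing $\tau(e)$ in the first entry of the minimum. This cannot decrease the minimum.

To see that it cannot increase it, let $Z$ be a zeroed set attaining a finite value $f_{v'}^S(x+c_e)$. If $Z$ has no arc of type $\tau(e)$, the first entry is unchanged. Otherwise, let $e'\in Z$ have this type. Then $Z\setminus\{e'\}$ is feasible in $T_{v'}$ for the distance $x$, because every distance falls by $c_e$ and rises by at most $c_{e'}=c_e$. Since $w_{e'}=w_e$, we get $w_e+f_{v'}^S(x)\le w(Z)$. □

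When $S$ is small, recursion (5) meets few arguments $x$. When $S$ is large, the functions $f_v^S$ have few steps. This permits a meet-in-the-middle method in the spirit of Horowitz and Sahni [7]. Put $h=\lceil q/2\rceil$. The middle level $|S|=h$ is handled by a sweep.

**Lemma 3.2.** *Let $q$ be fixed and $|S|=h$. Given $O(n^h)$ pairs $(v,x)$, all the values $f_v^S(x)$ can be computed in $O(n^h\log^2n)$ time.*

*Proof.* For $\tau\notin S$, freezing $S\cup\{\tau\}$ leaves at most $q-h-1\le h-1$ types unfrozen. By Lemma 2.1, all functions $f_v^{S\cup\{\tau\}}$ can be listed in $O(n^h)$ time, and together they have $O(n^h)$ steps.

Let $\ell_v$ be the total length of the arcs of $P_v$ with types in $S$, and put $\varphi_v(\xi)=f_v^S(\xi+\ell_v)$. Let $\iota_v(\xi)$ be $0$ if $\xi+\ell_v\le d_v$ and $\infty$ otherwise. For $e=(v,v')$ with $\tau(e)\notin S$, let $\psi_e(\xi)=f_{v'}^{S\cup\{\tau(e)\}}(\xi+\ell_v+c_e)$. Then (5) becomes

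$$
\varphi_v(\xi)=\iota_v(\xi)+\sum_{\substack{e=(v,v')\\ \tau(e)\in S}}\varphi_{v'}(\xi)+\sum_{\substack{e=(v,v')\\ \tau(e)\notin S}}\min\{\psi_e(\xi),\ w_e+\varphi_{v'}(\xi)\}.\tag{6}
$$

Every function in (6) has the same argument. These equations thus describe a single expression tree with $O(n)$ binary gates $\min$ and $+$, and each $\varphi_v(\xi)$ is the value of a subexpression. The inputs are $\iota_v(\xi)$, $\psi_e(\xi)$ and $w_e$. They change $O(n^h)$ times in total as $\xi$ increases. We sort these changes together with the requested arguments $\xi=x-\ell_v$, and process them in order.

Each change or request takes $O(\log^2n)$ time by a standard method (see [2, 11]), which we recall. Decompose the expression tree into heavy paths. If the light operand of a gate has value $z$, the gate acts on its heavy operand by a map $y\mapsto\min\{\alpha,\beta+y\}$, where $(\alpha,\beta)$ is $(z,0)$ or $(\infty,z)$. Maps of this form are closed under composition, and we store their compositions in a balanced binary tree over each heavy path. Reading a subexpression then takes $O(\log n)$ time. Changing an input affects $O(\log n)$ heavy paths, with at most one update and one reading on each. □

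> **Input:** An instance of problem (1) with at most $q$ arc types.
>
> **Step 1.** Starting from the call $f_s^\emptyset(0)$, expand recursion (5). Give a call $f_v^S(x)$ the value $\infty$ if $x>d_v$. Otherwise, do not expand it if $|S|=h$.
>
> **Step 2.** **For** each $S$ with $|S|=h$ **do** evaluate all pending calls $f_v^S(x)$ by Lemma 3.2.
>
> **Step 3.** Evaluate the expanded calls from the bottom up, and trace back the minimizing choices.
>
> **Output:** The optimal value $f_s^\emptyset(0)$ and an optimal set of zeroed arcs.

Algorithm 1: Reverse problem with few arc types

**Theorem 3.3.** *For every fixed $q\ge1$, Algorithm 1 solves problem (1) with at most $q$ arc types in $O(n^{\lceil q/2\rceil}\log^2n)$ time.*

*Proof.* Correctness follows from Lemmas 3.1 and 3.2.

A call at node $v$ is determined by $v$ and by the $|S|$ arcs of $P_v$ at which the set $S$ grew. There are therefore $O(n\cdot n^{h-1})$ calls with $|S|<h$. In a call with $|S|=h$, the node $v$ is the head of the last of these arcs, so there are $O(n^h)$ such calls as well. Step 1 and the evaluation in Step 3 take time linear in the number of calls. Step 2 applies Lemma 3.2 a constant number of times.

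Tracing back reaches calls with $|S|=h$ in disjoint subtrees. In each of them, we evaluate (6) at the single relevant argument, and then follow (2) through the stored step functions. With binary search, this takes $O(n\log n)$ time in total. □

We turn to the lower bound. It has to use branching, since chains with few types are fixed-parameter tractable [6].

Let $p\ge2$. Suppose that we are given vectors $\mathbf u_{i,a}\in\{0,1\}^D$ for $1\le i\le p$ and $0\le a<N$. Define

$$
\omega=\min_{0\le a_1,\dots,a_p<N}\ \sum_{j=1}^D\ \min_{1\le i\le p}u_{i,a_i}(j).\tag{7}
$$

Deciding whether $\omega=0$ is the $p$-Orthogonal Vectors problem. We construct a tree with at most $2p+1$ types whose optimal value reveals $\omega$.

A trunk of the tree stores $a_1,\dots,a_p$ as the digits of one number. Branch $j$ selects an index $i$, reads the digits from the most significant one down, and pays for $u_{i,a_i}(j)$. Storing choices in digits, testing a digit against thresholds, and filling it up to expose the next digit are devices also used in [5]. Here all branches share the same $p+1$ types.

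The *saving* at $v$ is the total length of the zeroed arcs of $P_v$. To give $v$ the *requirement* $\rho$ means to set $d_v=c(P_v)-\rho$, so that the saving at $v$ must be at least $\rho$. Put

$$
B=pN,\qquad \lambda_i=(B+1)^{i-1},\qquad \Lambda=\sum_{i=1}^p\lambda_i,\qquad \rho_i=B^p-B^i .
$$

Every $y\in\{0,\dots,B-1\}$ can be written uniquely as $y=a+rN$ with $0\le a<N$ and $0\le r<p$. Let $\chi_{ij}(y)=u_{i,a}(j)$ if $r=i-1$, and let $\chi_{ij}(y)=0$ otherwise. Define

$$
G_{ij}(y)=B-1-y+\chi_{ij}(y)\quad(0\le y<B),\qquad G_{ij}(B)=0.
$$

The function $G_{ij}$ is nonincreasing, and $G_{ij}(0)\le B$.

The *trunk* is a path starting at $s$. For each $i=1,\dots,p$, it has $N-1$ arcs of length $B^{i-1}$ and penalty $D\lambda_i$. At its last node we attach $D$ branches. Branch $j$ has nodes $v_p,\dots,v_1$ and is built as follows.

- It begins with a path of $p-1$ *selector* arcs ending at $v_p$. Each has length $N\sum_{i=1}^pB^{i-1}$ and penalty $N\Lambda$.
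- For $i=p,\dots,2$, a path of $B-1$ *filler* arcs leads from $v_i$ to $v_{i-1}$. Each has length $B^{i-1}$ and penalty $\lambda_i-1$.
- Each $v_i$ has requirement $\rho_i$.
- For each $i=1,\dots,p$ and $y=1,\dots,B$, we attach to $v_i$ exactly $G_{ij}(y-1)-G_{ij}(y)$ leaves with requirement $\rho_i+yB^{i-1}$. Each leaf arc has length $B^p$ and penalty 1.

There are $p$ trunk types, $p-1$ filler types, one selector type and one leaf type. The tree has $O(p^2ND)$ nodes. The fillers above $v_i$ have total length $\rho_i$, and no requirement exceeds $B^p$. Hence all prescribed distances are nonnegative, and zeroing a leaf arc always satisfies its leaf.

**Lemma 3.4.** *The optimal value of this instance is $D\Lambda(B-1)+\omega$.*

*Proof.* Suppose that $a_i$ trunk arcs of length $B^{i-1}$ are zeroed, for each $i$. Consider branch $j$, and suppose that $r$ of its selector arcs are zeroed. The saving at $v_p$ is then $\sum_{i=1}^p y_iB^{i-1}$, where $y_i=a_i+rN\in\{0,\dots,B-1\}$. Put

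$$
C_i=\sum_{l=1}^i\big(\lambda_l(B-1-y_l)+\chi_{lj}(y_l)\big).
$$

We prove the following claim by induction on $i$: if the saving at $v_i$ is $\rho_i+\sum_{l\le i}y_lB^{l-1}$, then the least penalty inside $T_{v_i}$ is $C_i$.

Since $\sum_{l<i}y_lB^{l-1}<B^{i-1}$, a leaf with requirement $\rho_i+yB^{i-1}$ needs its arc zeroed exactly when $y>y_i$. The leaves at $v_i$ therefore cost $G_{ij}(y_i)$. For $i=1$ this equals $C_1$.

For $i\ge2$, the requirement at $v_{i-1}$ holds exactly when at least $B-1-y_i$ fillers between $v_i$ and $v_{i-1}$ are zeroed. If exactly this many are zeroed, the saving at $v_{i-1}$ is $\rho_{i-1}+\sum_{l<i}y_lB^{l-1}$. By induction, the least total penalty is then

$$
G_{ij}(y_i)+(\lambda_i-1)(B-1-y_i)+C_{i-1}=C_i.
$$

Zeroing more fillers costs at least $\lambda_i-1$ extra, and it lowers the penalty inside $T_{v_{i-1}}$ by at most

$$
C_{i-1}\le B\sum_{l<i}\lambda_l=\lambda_i-1.
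$$

So it gives no improvement, and the claim follows.

As $\rho_p=0$, the claim applies at $v_p$. For the given $r$, the least cost of branch $j$ is

$$
rN\Lambda+C_p=\sum_{i=1}^p\lambda_i(B-1-a_i)+u_{r+1,a_{r+1}}(j).
$$

Each branch chooses its own $r\in\{0,\dots,p-1\}$, which turns the last term into $\min_iu_{i,a_i}(j)$. Summing over the branches and adding the trunk penalty $D\sum_i\lambda_ia_i$ gives

$$
D\Lambda(B-1)+\sum_{j=1}^D\min_iu_{i,a_i}(j).
$$

Minimizing over $a_1,\dots,a_p$ completes the proof. □

**Example 3.5.** *For $p=N=2$ and $D=1$, we have $B=4$ and $\Lambda=6$. The trunk types are $(1,1)$ and $(4,5)$. The selector, filler and leaf types are $(10,12)$, $(4,4)$ and $(16,1)$. The optimal value is $19$ if all four given bits equal $1$, and $18$ otherwise.*

**Theorem 3.6.** *Consider problem (1) on trees with at most $q$ arc types.*

*(a) Under SETH, there is no $O(n^{\lceil q/2\rceil-1-\varepsilon})$ algorithm for any fixed $q\ge5$ and $\varepsilon>0$.*

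*(b) The problem is W[2]-hard with parameter $q$.*

*Proof.* For (a), let $p=\lceil q/2\rceil-1$, so that $p\ge2$ and $2p+1\le q$. We may assume $\varepsilon\le1$. We use the split-and-list reduction of Williams [13]. Given a CNF formula with $\nu$ variables and $D$ clauses, divide the variables into $p$ groups of size $\lceil\nu/p\rceil$, adding dummy variables if needed. Put $N=2^{\lceil\nu/p\rceil}$. Let $u_{i,a}(j)=0$ exactly when the $a$th assignment to group $i$ makes a literal of clause $j$ true.

The formula is satisfiable exactly when $\omega=0$. By Lemma 3.4, the supposed algorithm decides this in time $2^{(1-\varepsilon/p)\nu}(\nu+D)^{O(1)}$, contradicting SETH.

For (b), take a graph with $N$ vertices and an integer $p$ with $2\le p\le N$, and put $D=N$. Let $u_{i,a}(j)=0$ exactly when vertex $j$ is equal or adjacent to vertex $a+1$. Then $\omega=0$ exactly when the graph has a dominating set of at most $p$ vertices. Deciding this is W[2]-hard with parameter $p$ [3]. The tree is built in polynomial time and has at most $2p+1$ types. □

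**Remark 3.7.** *These instances have at most $2p+1$ lengths and at most $2p+1$ penalties. Hence the fixed-parameter algorithm of [6] for the two numbers together does not extend from chains to trees, unless FPT = W[2].*

## 4. CONCLUSION

We have measured how far the two uniform cases of [12] can be extended. Under SETH, the best exponent of $n$ is $q+O(1)$ when only the lengths or only the penalties are limited to $q$ values, and chains already attain it. When the length–penalty pairs are limited to $q$ values, the exchange argument of [12] survives, and the best exponent on trees under SETH is $q/2+O(1)$.

We have not determined the additive constants. The bounds proved here leave the interval $[q-1,\,q+1]$ in the first case and $[\lceil q/2\rceil-1,\,\lceil q/2\rceil]$ in the second. For arc types, the smallest unsettled case is $q=3$. Algorithm 1 is nearly linear for two types and nearly quadratic for three, and we do not know whether three types admit an $O(n^{2-\varepsilon})$ algorithm.
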